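# Requential Coding Attains Kolmogorov Complexity: Self-Training as a Universal Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A code length measures what a model has learned only if no other compressor does much better. Requential coding describes a model by a teacher's selections among the model's own samples. It gives very short codes in practice, but it is unknown how short the best teacher can make them, or whether they must pay for information that training later forgets. We answer both questions for a randomly initialized ReLU student whose single hidden layer is trained by SGD on heavy-tailed inputs. **The optimal requential code length equals the time-bounded Kolmogorov complexity of the target.** The equality holds up to a polynomial change in the time bound and an additive term that is polynomial in the input dimension and polylogarithmic in the width. Equivalently, a network trained on its own samples draws its final function from a time-bounded Solomonoff prior. No interpreter is built into the architecture or the initialization. A few selected examples assemble a circuit in the weights, and mean-zero gradient noise then evaluates it almost for free. For this student, requential coding therefore matches every efficient model compressor, and forgotten information can be removed from the code.

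## 1 Introduction

Description lengths are used to certify generalization and to quantify the learnable structure in data. Both uses depend on the compressor. When a code is long, the model may be complex, or the compressor may have missed a regularity. Kolmogorov complexity avoids this ambiguity through its invariance theorem, which says that one decoder is as good as any other up to an additive term [7].

Requential coding [12] uses a very restricted decoder. A student generates samples, a teacher selects among them, and the student takes a gradient step. Qiu et al. [12] obtain record generalization bounds for language models this way, and the same code is used to estimate epiplexity [4]. They choose their teachers heuristically and expect better ones to shorten the code. They also single out an open problem: the code grows at every step, even when the model is discarding what it learned earlier. Both issues lead to the question of what the *shortest* requential code measures.

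There are good reasons to expect it to be far above Kolmogorov complexity. A program for the digits of $\pi$ can specify a network with very many distinct neurons. To match that program, the student would have to compute the digits while the teacher says almost nothing. But a model's gradient on its own samples has mean zero, so without selection every weight is a martingale.

We prove that the student can nevertheless do this, for every program (Section 3). Its width and number of steps are polynomial in the program's running time. The learning rate is an arbitrary constant, and one typical Gaussian initialization serves all targets at once. Each bit of the program costs one bit of teacher–student KL.

This gives requential coding an invariance theorem. No efficient compressor beats it by more than the additive overhead (Section 4.1). Its length is bounded by the information that the final model retains (Section 4.2). Wide students also inherit the compressibility of every other architecture (Section 4.3).

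## 2 Background

We review the code, the complexity measure, and earlier universality results. Logarithms and KL divergences are in bits, $\sigma(u)=\max(u,0)$, and $|\cdot|$ is the Euclidean norm.

**Requential Coding.** At step $k$, the student $P_k$ trains on a sample $X_k$ from a teacher $Q_k$, which may depend on the history and is unknown to the decoder. Relative entropy coding (REC) conveys $X_k$ as an index into a shared list of draws from $P_k$. The leading term of the code length is $\sum_k\mathrm{KL}(Q_k\|P_k)$, and this is the quantity reported in [12].

**Time-Bounded Kolmogorov Complexity.** Fix an efficient universal Turing machine that reads its input from left to right. Suppose that on input $p$ it prints, within $t$ steps, two lists of vectors $v_j^+,v_j^-\in[-t,t]^d$ in binary. We then write
$$f_p(x)=\sigma\Big(\sum_j\sigma(v_j^+\cdot x)-\sum_j\sigma(v_j^-\cdot x)\Big).$$
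For a set $A$ of functions, such as all models below a given loss, define
$$\mathsf K^t(A)=-\log\Pr_{p\sim\{0,1\}^t}[f_p\text{ is defined and lies in }A].$$
The probability is the time-bounded Solomonoff prior [14]. A self-delimiting program of $K$ bits that prints a member of $A$ in time $t$ gives $\mathsf K^t(A)\le K$. This is the version of Kolmogorov complexity suited to codes with shared randomness; compare [9].

**Universality in Neural Networks.** The closest results concern codes for parameters. Shaw et al. [13] construct asymptotically optimal codes for transformers by designing priors around a Turing machine emulator. Musat [11] relates the minimum weight norm of looped networks to Kolmogorov complexity. In both, the forward pass is the computer and training plays no role. Valle-Pérez et al. [16] give empirical evidence of a simplicity bias in random networks.

Gradient descent is also known to simulate algorithms when the simulation is supplied from outside. It can be placed in a designed network and initialization [1, 2, 17], in a training sequence that spells out a circuit gate by gate [3], or in a rare initialization found by restarts [5]. Iterative machine teaching [8] steers SGD with chosen examples, as our teacher does for a few steps. In our setting the initialization is typical and every departure from self-generated data is charged. The teacher cannot afford even one bit per neuron or per simulated gate.

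## 3 The Optimal Requential Code

We first define the student and its optimal code (Section 3.1), then state the coding theorem and explain its proof (Section 3.2).

### 3.1 Setup

**Student.** Let $N$ be even, and fix signs $s_1,\dots,s_N$, half of them $+1$ and half $-1$. The student is
$$f_W(x)=\sigma(g_W(x)),\qquad g_W(x)=\frac1N\sum_{i=1}^N s_i\,\sigma(w_i\cdot x),$$
initialized with independent $w_i\sim\mathcal N(0,I_d)$. To generate an example $(x,y)$, it draws the coordinates of $x$ independently from the $t$-distribution with five degrees of freedom and sets $y=f_W(x)+\xi$ with $\xi\sim\mathcal N(0,1)$. One SGD step on the negative log-likelihood, with step size $\eta N$, is
$$w_i\leftarrow w_i+\eta\,\xi\,s_i\,\mathbf 1[g_W(x)>0]\,\mathbf 1[w_i\cdot x>0]\,x,\qquad \xi=y-f_W(x).\tag{1}$$
*Self-training* is the process in which every example comes from the current student. We compare functions in the supremum norm on the unit sphere, and write $A^\varepsilon$ for the closed $\varepsilon$-neighborhood of a Borel set $A$.

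**Code Length.** Let $E_\tau$ be the event that after $\tau$ steps $f_W\in A$ and all weights lie in $[-T,T]$. Given the initialization, define
$$\mathrm{Req}_T(A)=\min_{\tau\le T}\ \inf\ \mathbb E\sum_{k<\tau}\mathrm{KL}(Q_k\|P_k),$$
where the infimum is over teachers under which $E_\tau$ holds almost surely. The following identity is standard in KL control [15].

**Lemma 3.1 (Optimal teacher).** *Let $\Pi$ be the law of the samples under self-training. Then $\mathrm{Req}_T(A)=\min_{\tau\le T}\log 1/\Pi(E_\tau)$.*

*Proof.* If the teachers induce the law $\Psi$ on the first $\tau$ samples, the chain rule shows that their cost is $\mathrm{KL}(\Psi\|\Pi)$. When $\Psi(E_\tau)=1$, this equals $\mathrm{KL}(\Psi\|\Pi(\cdot\mid E_\tau))+\log 1/\Pi(E_\tau)$. The one-step conditionals of $\Pi(\cdot\mid E_\tau)$ attain the minimum. ∎

**Realizing the Code.** Most of our steps cost far less than one bit, so we merge the REC calls to avoid paying a constant for each. The encoder sends $\tau$ and the index of the first shared seed whose self-training run satisfies $E_\tau$. This index is geometric. An Elias code therefore has expected length $\mathrm{Req}_T(A)+O(\log(T+\mathrm{Req}_T(A)))$.

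### 3.2 A Coding Theorem for Self-Training

**Theorem 3.2 (Universality).** *There is an absolute constant $C$ such that the following holds. Let $t\ge d\ge15$, $N\ge t^C$ and $\eta>0$. Put*
$$\Delta=(d+\log N+|\log\eta|)^C$$
*and let $T\ge t^C+\Delta$. With probability at least $0.99$ over the initialization, simultaneously for all $A$,*
$$\mathrm{Req}_T(A^{1/t})\le \mathsf K^t(A)+\Delta .$$

**Theorem 3.3 (Converse).** *Let $\eta$ be an integer power of two, $0<\varepsilon<1$, and $t'=(NTd(1+|\log\eta|)/\varepsilon)^C$. For each $A$, with probability at least $0.99$ over the initialization,*
$$\mathrm{Req}_T(A)\ge \mathsf K^{t'}(A^\varepsilon)-C\log t'.$$

For constant $\eta$ and $N\approx t^C$, the overhead is $\mathrm{poly}(d,\log t)$, although the target may have polynomially many neurons in $t$. By Lemma 3.1, Theorem 3.2 says that self-training reaches $A^{1/t}$ with at least $2^{-\Delta}$ times the Solomonoff probability of $A$.

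**Building a Large Circuit with Few Examples.** An SGD step applies one instruction to all neurons. We show that a constant number of selected examples implement "if coordinate $j$ exceeds $\beta$, add the vector $v$." These instructions let all neurons run the same small program in parallel, each on the digits of its own weights. The random initialization gives each neuron a name, from which it computes its place in a circuit with $\mathrm{poly}(t)$ gates.

**Computing with Mean-Zero Noise.** Consider a variable $u$ that starts at zero and takes small mean-zero steps until it reaches $\theta$. It gets there before falling to $-H$ with probability about $1-\theta/H$. For large $H$, this martingale behaves like a deterministic switch. The output ReLU supplies the stopping rule, since an example has no effect when $g_W(x)\le0$. We give each gate such a variable and a small region of inputs that moves it. The gate's predecessors keep $g_W$ negative on that region until they have switched. True gates then switch in a cascade, and false gates never move.

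**Loading the Program.** The circuit's inputs are the signs of the noise accumulated in designated neurons. Each of the $2^t$ sign patterns has probability at least $2^{-t-1}$, so fixing a program of $K$ bits costs at most $K+1$ bits.

## 4 What the Optimal Code Measures

Throughout this section, the student satisfies the hypotheses of Theorem 3.2 and its initialization lies in the good event.

### 4.1 No Efficient Compressor Is Much Better

**Corollary 4.1.** *Let $\pi$ be a distribution on networks that a self-delimiting program of $\kappa$ bits samples in time $t$, in the format of Section 2. For every distribution $\psi$ supported on $A$,*
$$\mathrm{Req}_T(A^{1/t})\le\log 1/\pi(A)+\kappa+\Delta\le \mathrm{KL}(\psi\|\pi)+\kappa+\Delta .$$

*Proof.* A random input begins with the program with probability $2^{-\kappa}$, and its remaining bits serve as the program's randomness. Apply Theorem 3.2. The second inequality is data processing. ∎

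Now take any prefix-free model code with a time-bounded decoder, possibly using shared randomness. Suppose it always produces a member of $A$ with a message of length $\ell$. Running its decoder on random bits defines a distribution with $\pi(A)\ge\mathbb E2^{-\ell}\ge2^{-\mathbb E\ell}$, so the requential code has length at most $\mathbb E\ell+\kappa+\Delta$. This covers quantization, pruning, low-rank codes, and any combination of them.

### 4.2 Forgotten Information Can Be Removed

Let $Z$ be a random data source on which the teachers depend. Given the initialization, their expected cumulative KL is at least $I(Z;X_0,\dots,X_{\tau-1})$. This counts everything the student was told about $Z$, including what it later lost. The optimal teacher pays only for what remains.

**Corollary 4.2.** *Let any training procedure return a network $\hat f\in A_Z$ from the source $Z$. If the marginal law of $\hat f$ is samplable as in Corollary 4.1, then*
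$$\mathbb E\,\mathrm{Req}_T(A_Z^{1/t})\le I(Z;\hat f)+\kappa+\Delta .$$

*Proof.* Take $\pi$ to be the marginal law and $\psi$ the conditional law given $Z$, and average. ∎

If the marginal is expensive to sample, Corollary 4.1 applies with any efficient prior on final models, and the length of the original run does not enter at all. This answers the forgetting question of [12] for our student, at the price of a polynomial increase in width.

### 4.3 Wide Students Inherit the Compressibility of Every Architecture

**Corollary 4.3.** *Suppose a self-delimiting program of $K$ bits evaluates $h:\{\pm1\}^{d-1}\to[0,1]$ in time $t_0$. For constant $\eta$, a student of width $\mathrm{poly}(2^d,t_0,1/\varepsilon)$ attains $|f_W(1,v)-h(v)|\le\varepsilon$ for all $v$, with a requential code of length $K+\mathrm{poly}(d,\log t_0,\log1/\varepsilon)$.*

*Proof.* The network $\sum_v\sigma\big(h(v)\,(2-d,v)\cdot x\big)$ equals $h(v)$ at $x=(1,v)$. A program of $K+O(\log d)$ bits prints it in time $\mathrm{poly}(2^d,t_0)$. Apply Theorem 3.2 with $t\ge\sqrt d/\varepsilon$. ∎

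Here $h$ could be a transformer together with its own decompressor. Qiu et al. [12] observe that larger models compress better, and attribute this partly to their extra compute. For our student, Theorems 3.2 and 3.3 make the attribution precise: once polynomial changes are allowed, width and training length matter to the optimal code through the time bound in $\mathsf K^t$.

## 5 Discussion

We have identified the limit of requential coding for one simple student. Restricting the decoder to SGD on selected samples loses only an additive term, and the optimal code depends on the final function and the available computation.

The result has clear boundaries. We do not treat transformers or Adam, and the output signs are not trained. The proof uses the output ReLU to stop the noise, and it uses heavy-tailed inputs so that a large update costs only logarithmically many bits. The exponent $C$ is large, and we give no efficient encoder. The theorem also says nothing about how close the heuristic teachers of [12] come to the optimum.

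Rare tokens produce unusually large updates at logarithmic cost, and confident predictions suppress gradient noise. It would be interesting to know whether these two effects make language model students universal as well.

## Appendix Outline

Appendix A shows that a few steps can apply a small Boolean circuit to every neuron. Appendix B describes weights that encode a large circuit. Appendix C shows that self-training supplies random inputs to this circuit and evaluates it. Appendix D proves Theorems 3.2 and 3.3.

Coordinates are numbered $0,\dots,d-1$, with basis vectors $e_j$. A neuron is *positive* or *negative* according to $s_i$, and *active at $x$* if $w_i\cdot x>0$. An input coordinate has density between a constant multiple of $(1+|u|)^{-6}$ and $1/2$. Its first absolute moment is below $1$, and its second and fourth moments are $5/3$ and $25$.

## A Rewriting All Neurons in Parallel

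A *kick* $(x,c)$, with $1/2\le|x|\le2$ and $c\neq0$, adds $s_icx$ to every neuron active at $x$. It has *margin* $\delta$ if $g_W(x)\ge\delta$ and $|w_i\cdot x|\ge\delta$ for all $i$.

**Lemma A.1 (Cost of kicks).** *Let $R\ge\max(2,k,d,\eta,1/\eta)$. Suppose $k$ successive kicks have margin $1/R$ and strengths $|c|\in[1/R,R]$, and keep all $|w_i|\le R$. With probability $R^{-O(kd)}$, $k$ steps of self-training leave every neuron within $1/R$ of its position after the kicks.*

*Proof.* Let $\epsilon=R^{-10}$. For the kick $(x,c)$, require that $|\xi-\operatorname{sign}c|\le\epsilon$ and that the input be $(|c|/\eta)x'$ with $|x'-x|\le\epsilon$. This has probability $R^{-O(d)}$, and the update vector $|c|\xi x'$ is within $4R\epsilon$ of $cx$. Inductively, the accumulated error is at most $4R^2\epsilon$. Hence $w_i\cdot x'$ and $g_W(x')$ are within $13R^2\epsilon<1/R$ of their ideal values, and the indicators in (1) agree with those of the kick. ∎

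A state is *separated along* a unit vector $e$, with margin $\delta$, if $s_iw_i\cdot e\ge\delta$ for all $i$.

**Lemma A.2 (Translations).** *Let $R\ge2$ bound $N$, $|v|$, $|\beta|$ and all $|w_i|$, and let the state be separated along $e$ with margin $1/R$. Each operation below can be done exactly by $O(1)$ kicks whose strengths, inverse strengths, inverse margins and intermediate weights are $R^{O(1)}$.*

1. *Add $v$ to all positive neurons.*
2. *Add $v$ to all negative neurons.*
3. *If $e=e_0$, add $v$ to those neurons of a given sign with $w_{ij}>\beta$, provided all neurons of that sign have $|w_{ij}-\beta|\ge1/R$.*

*In 2 and 3, the resulting state must also be separated along $e$ with margin $1/R$.*

*Proof.* We use two moves, applying them with a power of $R$ in place of $R$ when needed. Let $1\le|x|\le3/2$, $Y=10R^3$ and $x'=x-v/Y$. If $|w|\le R$, then $|w\cdot(x'-x)|\le1/(10R)$ and $(w+Yx)\cdot x'\ge Y/2$.

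(a) Suppose all $|w_i\cdot x|\ge1/R$ and no negative neuron is active at $x$. The kicks $(x,Y)$ and $(x',-Y)$ move the same neurons, by $v$ in total. If any neuron is active, then $g_W\ge1/(NR)$ at both kicks. Otherwise there is nothing to do.

(b) Suppose $|w_i\cdot x|\ge1/R$ for the negative neurons, and $x\cdot e'\ge1/R$ for a unit vector $e'\perp e$. Use (a) in direction $e$ to add $20RYe'+v$ to all positive neurons. Then apply $(x,-Y)$ and $(x',Y)$. At both kicks, positive neurons have preactivation at least $14Y$ and negative neurons at most $4Y$, so $g_W\ge5Y$. The active negative neurons move by $v$ and all positive neurons by $-v$. The state is separated along $e$, so (a) removes the remaining $20RYe'$.

Operation 1 is (a) with $x=e$. Operation 2 is (b) with $x=-e+\epsilon e'$, where $\epsilon=1/(2R^2)$.

For operation 3, take a unit vector $e'\perp e_0,e_j$ and set $x=e_j+\epsilon e'$. Translating all neurons of one sign by $(a/\epsilon)e'$ preserves separation and adds $a$ to their preactivations at $x$. Do this with $a=-\beta$ for the given sign. Exactly the desired neurons of that sign are now active, with margin $1/(2R)$. If the sign is negative, use (b). If it is positive, shift the negative neurons with $a=-3R$ and use (a). Finally, undo the shifts. ∎

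We now compute with the digits of the weights, in the spirit of [10].

**Proposition A.3 (Rewriting).** *Let $R=2^b\ge\max(4Nd,\eta,1/\eta)$, and let $e,e'$ be distinct basis vectors. Assume:*

- *$g_W(e)\ge1/R$, and every neuron has $|w_i|\le R$ and $|w_i\cdot e'|\ge1/R$.*
- *The destinations $w_i^*\in R^{-2}\mathbb Z^d$ have $|w_i^*|\le R$, and for some unit vector $e^*$, every negative neuron has $w_i^*\cdot e^*\le-1/R$.*
- *A Boolean circuit of size $m$ returns $w_i^*$ from $s_i$ and the $d-2$ coordinates of $w_i$ other than those along $e,e'$, whenever these are given as multiples of $R^{-2}$ with error at most $1/R$.*

*Then, with probability at least $2^{-\mathrm{poly}(m,d,b)}$, self-training reaches a state with all $|w_i-w_i^*|\le1/R$ within $\mathrm{poly}(m,d,b)$ steps.*

*Proof.* We construct kicks and apply Lemma A.1.

*Separation.* Let $\epsilon=1/(2R^2)$ and $Y=4R^3$. Choose $\vartheta\in[0,\epsilon/4]$ such that all $|w_i\cdot(e+\vartheta e')|\ge\epsilon/(16NR)$. This is possible because each neuron excludes an interval of length at most $\epsilon/(8N)$. We also have $g_W(e+\vartheta e')\ge1/(2R)$. Apply
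$$(e+\vartheta e',\,100NY/\epsilon),\qquad(e'+\epsilon e,\,Y),\qquad(-e'+\epsilon e,\,Y).$$
At the last two kicks, a neuron moved by the first has $s_iw_i\cdot x\ge72NY$, and any other has $|w_i\cdot x|\le3Y$. The first kick moves some positive neuron, so $g_W\ge Y$ at both.

A neuron missed by the first kick is moved by exactly one of the others, according to the sign of $w_i\cdot e'$, with margin $1/(2R)$. Every move raises $s_iw_i\cdot e$ by at least $2R$. The state is now separated along $e$, and the coordinates read by the circuit are unchanged.

*Offsets.* Let $Y_1=2^{O(m+db)}$ exceed twice the norm of every vector occurring in the computation below. Add $s_iY_1e$ to all neurons. This offset can be turned to any unit direction $\tilde e$. Choose a unit vector $e''\perp e,\tilde e$, add $s_iY_1e''$, add $s_iY_1(\tilde e-e)$, and subtract $s_iY_1e''$. These operations preserve separation along $e$, $e''$ and $\tilde e$, respectively. Turn the offset to $e_0$ and measure positions relative to it. Separation is then automatic.

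*Digitization.* Let $h=R^{-2}$. Choose $o\in[0,h)$ such that all $Nd$ coordinates are at least $h/(2Nd)$ from $o+h\mathbb Z$. Represent a neuron by the nonnegative $b'$-bit integers $n_j=\lfloor(w_j-o)/h\rfloor+2^{b'-1}$, where $b'=O(b)$. For integer $\beta$ and $v$, Lemma A.2 implements
$$\text{if } n_j\ge\beta\text{, then } n\leftarrow n+v$$
on the neurons of either sign. These instructions preserve the distance to the grid.

*Computation.* We can *sweep* a coordinate by going through its bit positions $l$ from the top. If $n_j\ge2^l$, subtract $2^l$ and add any chosen integers to the other coordinates. First use sweeps to pack all bits into $n_0$.

To evaluate a NAND gate, sweep $n_0$ into $n_1$, adding $1$ to $n_2$ for each input of the gate that is set, and sweep back. Add $2^l$ to $n_0$ at a fresh position $l$. If $n_2\ge2$, subtract $2$ from $n_2$ and $2^l$ from $n_0$. If $n_2\ge1$, subtract $1$ from $n_2$.

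After all gates, use sweeps to discard everything but the output bits and to unpack them. We do this for each sign. Every neuron is now within $2h\sqrt d\le1/(2R)$ of $w_i^*$, apart from its offset.

*Removing the offsets.* Turn the offset to $e^*$. Remove it from the negative neurons, which preserves separation by hypothesis, and then from the positive neurons.

There are $\mathrm{poly}(m,d,b)$ kicks. Between applications of Lemma A.2, all weights and inverse margins are $2^{O(m+db)}$, so the same holds during them. Lemma A.1 completes the proof. ∎

## B A Circuit in the Weights

Every parameter below lies between $1/\mathrm{poly}(t)$ and $\mathrm{poly}(t)$. After the circuit is fixed, they are chosen in the order
$$(H,B,M,W_0,\Lambda,\lambda_0),\quad\rho,\quad L,\quad(F,q),\quad(T_1,V),\quad\delta,\quad(\Gamma,\nu),\quad(\eta',T_2),\quad\zeta.\tag{2}$$
Each requirement on a parameter involves only earlier ones. We take $M,\lambda_0,\rho,L,\Gamma$ to be integer powers of two.

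Dividing the weights and the learning rate by the same $S>0$ leaves (1) unchanged. We choose a power of two $S$ so that $\eta'=\eta/S$ is within a factor of two of the small value required below. In Appendices B and C, weights are measured in units of $S$.

### B.1 Gates and Sites

Pad each list printed on input $p$ to $t$ vectors, and round the entries to accuracy $t^{-4}$. This changes $f_p$ by at most $1/(4t)$. Each vector is then a string of $r_0=O(d\log t)$ bits.

Consider a one-tape machine that maps $(p,r)$ to the $r$-th bits of these $2t$ vectors. Its computation tableau is a grid of identical constant-size circuits. Representing each bit together with its complement [6] gives a monotone circuit with the following properties.

- It has $\mathrm{poly}(t)$ gates on levels $0,\dots,D$. Level $0$ holds constants, the bits of $p$ and $r$, and their complements.
- Every other gate is an AND or an OR of one or two gates on the previous level. Every gate has at most two successors.
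- The $2t$ outputs are AND gates without successors.
- The type, level and neighbors of a gate can be computed from its index by a circuit of size $\mathrm{polylog}(t)$.

For a gate $v$ on level $\ell$, set $\chi_v=(-1)^\ell$ and $\theta_v=8(D+1-\ell)$. Set $s_v=+1$ for the outputs of the positive list and $s_v=-1$ otherwise.

We next define *sites*, numbered by distinct integers in $\{0,\dots,n\}$, where $n=\mathrm{poly}(t)$ also bounds the gate indices. Site $0$ is the *door*, and sites $1,\dots,t$ are *coins*. An AND gate owns one site, which *reads* all its predecessors. An OR gate owns a *wall* site and, for each predecessor, a *branch* site that reads it. Site $c$ is located at
$$a_c=(1,\ \chi_cL,\ \omega_c,\ c,c^2,\dots,c^{10},\ 0,\dots,0).$$
Here $\omega_c$ is $1$ for walls and $0$ otherwise. The value $\chi_c$ is $0$ for the door, $1$ for coins, and $\chi_v$ for sites owned by $v$. Put $B=n^{10}$, $\Theta=8D+11$ and $H=200n\Theta$.

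Let $I_v$ be the set of sites that $v$ owns or that read $v$, so $|I_v|\le5$. Define $z_v(u)$, supported on coordinates $0,\dots,12$, by matching coefficients in
$$z_v(u)\cdot a_c=\alpha_v+(\beta_v-s_vu)\chi_v\chi_c+\gamma_v\omega_c-10H\prod_{c'\in I_v}(c-c')^2.$$
We take $\alpha_v-\beta_v=\theta_v$. The pair $(\alpha_v+\beta_v,\gamma_v)$ is $(3,2H-3)$ for OR gates and $(2H,0)$ otherwise. Only coordinate $1$ depends on $u$, with slope $-s_v\chi_v/L$. For $|u|\le H$,
$$z_v(u)\cdot a_c\ \begin{cases}=2H-s_vu&\text{at its own AND site or wall},\\=3+u&\text{at its own branches},\\=\theta_v-u&\text{at sites that read }v,\\ \le-5H&\text{at all other sites}.\end{cases}\tag{3}$$

We also use the *idle* vector $-e_0$ and, for each coin $c'$, a *coin vector* $z$ with $z\cdot a_c=1-2(c-c')^2$. Let the integer $W_0$ bound the entries of all these vectors for $|u|\le H$. It can be chosen independently of $L\ge1$.

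Each site has a *height* $h_c$. It is $\theta_v+2-2Hs_v$ for the AND site of $v$, $\theta_v+5$ for a branch of $v$, $2H-1$ for a wall, and $3$ for the door and the coins.

### B.2 The Background Function

A *ReLU sum* is a function $\sum_j\pm\sigma(z_j\cdot x)$, and its terms are *units*.

**Lemma B.1 (Flipping).** *If a ReLU sum $F$ has $F(e)>0$, then after negating some $z_j$ and adding one unit of each sign, it has a representation in which all negative units satisfy $z_j\cdot e\le0$.*

*Proof.* Apply $\sigma(a)=a+\sigma(-a)$ to each unit with $z_j\cdot e>0$. The linear terms add up to $\bar z\cdot x$ with $\bar z\cdot e=F(e)>0$. Write this as $\sigma(\bar z\cdot x)-\sigma(-\bar z\cdot x)$. ∎

Define the cones $\mathcal C_c=\{x:x_0>0,\ \|x/x_0-a_c\|_1\le\rho\}$, where $\rho<1/2$.

**Lemma B.2 (Background).** *For an integer $\Lambda=\mathrm{poly}(t)$, there is a ReLU sum $F$ with $O(n+B+d)$ units and integer weights of size $\mathrm{poly}(t)$ such that:*

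1. *$F(a_c)=h_c$, $F(x)\le h_cx_0$ on $\mathcal C_c$, and $F(x)\le-\Lambda|x|$ outside the cones.*
2. *$F$ depends on $x_{13}$ only through a term $-\Lambda_2|x_{13}|$ with $\Lambda_2\ge\Lambda$.*
3. *Negative units have $z\cdot e_0\le0$, and a circuit of size $\mathrm{poly}(d,\log t)$ computes each unit from its index.*

*Proof.* The sites lie in the grid
$$\mathcal G=\{1\}\times\{-L,0,L\}\times\{0,\dots,B\}^{11}\times\{0\}^{d-13},$$
whose points have norm at most $R_0=L+13B$. The functional $\iota(x)=\sum_{j=1}^{12}(B+1)^{12-j}x_j$ is integer-valued and injective on $\mathcal G$. Let $\Lambda_1=\Lambda R_0+3H$ and $\operatorname{tent}(a)=\sigma(a+1)-2\sigma(a)+\sigma(a-1)$. For $x_0=1$, set
$$F(x)=-\Lambda_1+\sum_c(h_c+\Lambda_1)\operatorname{tent}(\iota(x)-\iota(a_c))-\Lambda_2\operatorname{dist}_{\ell_1}(x,\mathcal G).$$
Here $\Lambda_2=\Lambda'+\Lambda+\Lambda_1/\rho$, where $\Lambda'$ is an integer $\ell_1$-Lipschitz constant for the sum of tents.

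If the nearest grid point $a$ is at $\ell_1$-distance $r$, then $F(x)\le F(a)-\Lambda r-\Lambda_1r/\rho$. Moreover, $F(a)$ equals $h_c\le3H$ at a site and $-\Lambda_1$ elsewhere. This proves 1 for $x_0=1$.

The distance term is a sum of piecewise linear functions of single coordinates, with $O(B+d)$ half-integer breakpoints in total. Expand it in ReLUs and replace the constant $1$ by $x_0$ throughout, writing $-\Lambda_1$ as $-\sigma(\Lambda_1x_0)$. Property 1 extends to $x_0\ge0$ by homogeneity and continuity. It extends to $x_0<0$ after subtracting $\Lambda_3\sigma(-x_0)$, where the integer $\Lambda_3$ exceeds the Lipschitz constant plus $\Lambda$.

Property 2 is immediate. For 3, apply Lemma B.1 with $F(e_0)=3$ and hardwire $\bar z$. All other units are given by the explicit formulas above. ∎

Define the *core* $\mathcal C_c'=\{x:x_0\ge1,\ \|x/x_0-a_c\|_1\le\rho'\}$, where $\rho'=\min(\rho,1/(8\operatorname{Lip}F))$.

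Every core has probability at least some $q=1/\mathrm{poly}(t)$. Indeed, it contains all inputs with $x_0\in[3d/\rho',3d/\rho'+1]$, with $|x_j-x_0a_{c,j}|\le1$ for $1\le j\le12$, and with $\sum_{j\ge13}|x_j|\le2d$. The first thirteen conditions cost a polynomial factor each. The last has probability at least $1/2$ by Markov's inequality.

### B.3 Groups and Layouts

Let $M$ exceed $n+3$ and the number of units of $F$, and set $\Lambda=8Md(W_0+3)$. Suppose the neurons of each sign are divided into $M\Gamma^2$ classes, each containing a fraction $(1\pm\nu)/(2M\Gamma^2)$ of all neurons. Appendix D obtains these classes from the initialization.

For each sign, form $M-1$ *heavy groups* of $\Gamma^2$ classes and $M$ *light groups* of one class. The remaining classes form a last heavy group, which is always idle. In $G=2Mg_W$, a full heavy group has total coefficient $1\pm\nu$ and a light group $(1\pm\nu)\Gamma^{-2}$, up to sign.

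Give each gate $v$ a full heavy group of sign $s_v$, and give each unit of $F$ a light group of its sign. Unused heavy groups are idle, and unused light groups represent the zero unit.

Each group carries a *label*, consisting of its index and $O(r_0)$ bits of memory. The label is stored in a vector $\lambda$ with $\lambda_j=0$ for $j\le12$ and $\lambda_{13}=1$. For $j\ge14$, the entry $\lambda_j\in(1,2)$ is an odd multiple of $\lambda_0$. Since $d-14\ge d/15$, a resolution $\lambda_0=1/\mathrm{poly}(t)$ suffices.

A *layout* specifies a nominal position for every group. A light group with unit $z$ sits at $\Gamma^2z+\Gamma(\lambda-e_0)$. A heavy group sits at $z+\lambda$, with $z$ chosen in one of two ways.

- In the *load layout*, the input gates for $p_c$ and its complement use the vector of coin $c$. All other heavy groups are idle.
- In a *run layout*, gate $v$ uses $z_v(u_v)$ with $|u_v|\le H$.

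In every layout, negative neurons satisfy $w\cdot e_0\le-1$.

A state is *regular* for a layout if each heavy neuron is within $\rho/L$ of its nominal position in coordinate $1$ and within $\rho$ in the others, and each light neuron is within $\Gamma\rho$ in every coordinate. The *excess* of site $c$ is
$$\mathcal E_c=h_c+\sum_{\text{heavy groups}}s\,\sigma(z\cdot a_c).$$

**Lemma B.3 (Regular states).** *In a regular state:*

1. *$G\le0$ outside the cones.*
2. *On $\mathcal C_c$, heavy neurons satisfy $|w\cdot x/x_0-z\cdot a_c|\le1/100$, and $G(x)/x_0\le\mathcal E_c+1/4$.*
3. *On $\mathcal C_c'$, we have $G(x)/x_0\ge\mathcal E_c-1/4$.*
4. *Every neuron has $|w_{13}|\ge1/2$. Its label, and whether it is heavy or light, can be read from its coordinates $j\ge14$ given to accuracy $\rho$.*

*Proof.* Take $\rho\le\lambda_0/4$ with $\rho(W_0+3+13B)\le1/100$. This gives the bound on heavy preactivations.

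The light groups contribute $F(x)$ up to an error $\delta|x|$, for any prescribed $\delta$, once $\Gamma$ is large and $\nu$ is small. Indeed, their positions contribute an error $O(M\sqrt d/\Gamma)|x|$, and their sizes contribute $\nu|x|$ times the total norm of the units. The heavy groups contribute at most $\Lambda|x|/2$ in absolute value. Part 1 follows from Lemma B.2.

On $\mathcal C_c$, all but at most three heavy groups have $z\cdot a_c\le-1$ and are inactive. Hence $(G-F)/x_0$ is within $3/100+12H\nu+\delta(R_0+1)\le1/8$ of $\mathcal E_c-h_c$. Lemma B.2 and the definition of the core give 2 and 3.

For 4, take $\Gamma\ge16$. Heavy neurons have $|w_{14}|\le3$. Light neurons have $|w_{13}|,|w_{14}|\ge\Gamma/2$, because the units of $F$ have integer weights. Rounding the fractional parts of $w_j$ or $w_j/\Gamma$, respectively, recovers $\lambda$. ∎

## C Loading and Running the Circuit

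### C.1 Random Program Bits

**Lemma C.1 (Loading).** *Start with every neuron within $\zeta$ of the load layout, and self-train for $T_1=100+\lceil q^{-1}\ln(100t)\rceil$ steps. For each $p\in\{0,1\}^t$, the following holds with probability at least $2^{-t-1}$. The final state is regular, and for every coin $c$, all neurons in its two groups satisfy $(-1)^{p_c}w_1\ge\eta'/(200t)$.*

*Proof.* Let $G^\circ$ be $F$ plus the contribution of the heavy groups at their nominal positions. By Lemma B.2, it has slope at least $1$ in $x_{13}$ for $x_{13}<0$, and at most $-1$ for $x_{13}>0$. Hence $\Pr[|G^\circ(x)|\le a]\le2a$.

With probability at least $0.97$, the inputs therefore hit every coin's core and all satisfy
$$|x|\le dT_1,\qquad|G^\circ(x)|\ge1/(200T_1).$$
Condition on such inputs.

If all $|\xi|\le T_1$, no neuron moves by more than $\eta'dT_1^3$. For small enough $\delta,\eta',\zeta$, the state stays regular, and on each of these inputs
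$$|G-G^\circ|\le\big(\delta+4M(\zeta+\eta'dT_1^3)\big)dT_1<1/(200T_1).$$
So $G$ and $G^\circ$ have the same sign at every step.

Let $\mathcal T_c$ be the set of steps whose input lies in $\mathcal C_c$ and has $G^\circ>0$. These sets are disjoint and depend only on the inputs. A coin has excess $3-2=1$, so $\mathcal T_c$ includes the visit to its core. When all $|\xi|\le T_1$, Lemma B.3 shows that both groups of coin $c$ move in coordinate $1$ by exactly
$$Y_c=-\eta'\sum_{k\in\mathcal T_c}\xi_kx_{k,1}.$$
This is a centered Gaussian with standard deviation at least $\eta'$.

By symmetry, the event that $(-1)^{p_c}Y_c\ge\eta'/(100t)$ and $|\xi_k|\le T_1$ for all $k\in\mathcal T_c$ has probability at least
$$\tfrac12\big(1-1/(100t)-|\mathcal T_c|/T_1^2\big).$$
These events are independent of each other and of the remaining noise. Including the bound on that noise, the total probability is at least $0.97\cdot2^{-t}(0.99-1/T_1)\ge2^{-t-1}$. Finally, take $\zeta\le\eta'/(200t)$. ∎

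### C.2 Evaluation by Stopped Martingales

Fix the circuit's inputs, and call each gate true or false according to its value.

**Proposition C.2 (Running).** *Start with every neuron within $\zeta$ of the run layout in which true input gates have $u_v=\theta_v+1$ and all other gates have $u_v=0$. With probability at least $1/2$, within $T_2=\mathrm{poly}(t)$ steps, self-training reaches a regular state with $u_v\ge\theta_v$ for all true gates and $u_v=0$ for all false gates.*

*Proof.* Set $V=400nH^2/q$ and $T_2=\lceil V/\eta'^2\rceil$. Choose a representative neuron in each group. Define $u_v$ as its initial value minus $s_v\chi_vL$ times the representative's displacement in coordinate $1$. By (1), all displacements are square-integrable martingales.

Stop at the first time $\tau$ at which either all true gates have $u_v\ge\theta_v$ or one of four failures occurs:

- (F1) A step moves some, but not all, neurons of a group.
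- (F2) Some $|u_v|$ exceeds $H$.
- (F3) A heavy representative has moved by more than $\rho/2$ in a coordinate other than $1$, or a light one by more than $\Gamma\rho/2$ in any coordinate.
- (F4) $T_2$ steps have elapsed.

For $\zeta\le\rho/(2L)$, the state is regular until a failure occurs. By (3), the excesses of the sites owned by $v$ are
$$\begin{aligned}\text{AND:}\quad&\theta_v+2-u_v-\textstyle\sum_{v'}\sigma(\theta_v+8-u_{v'}),\\ \text{branch:}\quad&\theta_v+5-\sigma(3+u_v)-\sigma(\theta_v+8-u_{v'}),\\ \text{wall:}\quad&-1-u_v,\end{aligned}\tag{4}$$
where $v'$ ranges over the gates read by the site. By Lemma B.3, idle groups never move. Gate $v$ moves only on inputs in a cone $\mathcal C_c$ with $c\in I_v$, $\mathcal E_c>-1/4$ and $z_v(u_v)\cdot a_c>-1/100$.

*False gates never move.* Suppose all false gates have $u=0$. The wall of a false gate then has excess $-1$. Any other site in $I_v$, for false $v$, is either the AND site of a false gate or a branch that reads a false gate. Its excess is at most $-3$. The claim follows by induction on time.

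*Failure (F1).* Splitting a group requires $|w\cdot x|\le2\zeta|x|$ for its representative. Then either $|x|>\zeta^{-1/2}$ or $|w\cdot x|\le2\sqrt\zeta$. Since $|w_{13}|\ge1/2$, this has probability $O(d\sqrt\zeta)$. For small $\zeta$, the sum over $4M$ groups and $T_2$ steps is at most $0.01$.

*Failure (F2).* By (3) and (4), gate $v$ moves only when $u_v\le\theta_v+3\le\Theta$. All increments are bounded by $J=\max_{k\le T_2}L\eta'|\xi_kx_{k,1}|$, and
$$\mathbb EJ^4\le75\,T_2L^4\eta'^4\le150\,VL^4\eta'^2\le1$$
for small $\eta'$. Thus $u_v(\tau)\le\Theta+J$. Optional stopping gives $\mathbb Eu_v(\tau)=u_v(0)\ge0$, so $\mathbb E|u_v(\tau)|\le2(\Theta+1)$. Markov's inequality bounds the probability of (F2) by $2n(\Theta+1)/H\le0.02$.

Since $|u_v(\tau)|\le H+J$, we also have
$$\mathbb E\sum_{k<\tau}(u_v(k+1)-u_v(k))^2\le\mathbb Eu_v(\tau)^2\le4H^2.\tag{5}$$

*Failure (F3).* Whenever a gate moves, $|x_1|\ge Lx_0/2$ and $|x_j|\le2Bx_0$ for $j\ne1$. Its increment in coordinate $j$ is therefore at most $4B/L^2$ times that of $u_v$ in absolute value. By (5), its displacement at time $\tau$ has second moment at most $64B^2H^2/L^4$.

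Each coordinate of a light representative has displacement with second moment at most $\frac53T_2\eta'^2\le4V$. For large $L$ and $\Gamma$, Chebyshev's inequality and a union bound give probability at most $0.02$.

*Failure (F4).* Before $\tau$, let $v$ be a true gate of lowest level with $u_v<\theta_v$. It is not an input gate, since true inputs are inactive at every site and never move. Its true predecessors have $u_{v'}\ge\theta_v+8$. There are three cases.

- If $v$ is an AND gate, its site has excess at least $2$.
- If $v$ is an OR gate with $u_v\ge-2$, a branch reading a true predecessor has excess at least $2$.
- If $v$ is an OR gate with $u_v<-2$, its wall has excess at least $1$.

In each case $z_v(u_v)\cdot a_c\ge1$ at that site. With probability at least $q$, the next input falls in its core, and $u_v$ changes by at least $\eta'|\xi|$ in absolute value. Summing (5) over the gates gives $q\eta'^2\,\mathbb E\tau\le4nH^2$. Hence $\Pr[\tau=T_2]\le0.01$.

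The four failures have total probability at most $0.06$. ∎

## D Proofs of the Coding Theorems

### D.1 Proof of Theorem 3.2

We use Proposition A.3 with $b=\lceil C'(\log N+|\log\eta|)\rceil$ for a large constant $C'$. Then $R=2^b$ accommodates the scale $S$ and every precision in (2). All rewriting circuits below have size $\mathrm{poly}(d,b)$, because layouts are computable from the group labels.

**Initialization.** Let $h=2^{-\lceil\log N\rceil}$. Assign neuron $i$ to the class $\lfloor w_{i,14}/h\rfloor\bmod M\Gamma^2$ within its sign. For $N\ge t^C$, the following hold together with probability at least $0.99$.

- The classes have the sizes required in Appendix B.3. The Gaussian density is unimodal, so each residue has probability $1/(M\Gamma^2)\pm O(h)$, and Hoeffding's inequality applies.
- All $|w_i|\le R$, and all coordinates are farther than $1/R$ from $h\mathbb Z$. This fails with probability $O(N^2d/R)$.
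- Some $j\le12$ has $g_W(e_j)\ge1/R$. These thirteen events are independent, and each has probability at least $0.49$ by the central limit theorem.

This event does not depend on $A$. Fix an initialization in it.

**Loading.** Apply Proposition A.3 with $(e,e',e^*)=(e_j,e_{13},e_0)$ to reach the load layout. Then apply Lemma C.1. Its events for different $p$ are disjoint, and each has probability at least $2^{-t-1}$. Fix $p$ with $f_p\in A$ and continue from its event.

**Running.** A regular state has $G(e_0)\ge2$ and all $|w_{i,13}|\ge1/2$, in units of $S$. So Proposition A.3 applies to it with $(e,e')=(e_0,e_{13})$. The rewriting circuit can read each neuron's label by Lemma B.3. From coordinate $1$, it can read the loaded bit or the value of the neuron's gate.

Store the bits of $p$ in the labels of the input groups. For $r=1,\dots,r_0$, rewrite to the run layout for the input $(p,r)$ and apply Proposition C.2. In the next rewriting, append each output gate's value to its label. After the last round, every neuron of an output group thus has access to the whole rounded vector assigned to that group.

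**Output.** Let $g^*$ be the ReLU sum of the rounded vectors. If its maximum on the sphere is below $1/(4t)$, replace it by $\sigma(x_0)/(4t)$. This changes $\sigma(g^*)$ by at most $1/(4t)$.

By Lipschitz continuity, $g^*(e^*)>0$ for a unit vector $e^*$ proportional to an integer vector with $O(\log t)$-bit entries. Apply Lemma B.1 with this direction, and hardwire it and $\bar z$ into one last rewriting circuit. Assign the two added units to unused full heavy groups.

Send the group representing the unit $z$ to $2Mz-t^{-2}e^*$, and every other neuron to $-t^{-2}e^*$. These destinations are in the original units, rounded to the grid, and they satisfy the hypotheses of Proposition A.3. On the unit sphere, the result obeys
$$|g_W-g^*|\le t^{-2}+\nu\sum|z|+2/R\le1/(2t)$$
for small $\nu$. Hence $f_W\in A^{1/t}$, and all weights are at most $\mathrm{poly}(t)\le T$.

**Counting.** There are $r_0+2$ rewritings, one loading, and $r_0$ runs. Together they take at most $T_0=\mathrm{poly}(t)+\mathrm{poly}(d,b)\le T$ steps. Use the strong Markov property and sum over $p$ with $f_p\in A$. Self-training succeeds by time $T_0$ with probability at least
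$$\#\{p:f_p\in A\}\cdot2^{-t-1}\cdot2^{-r_0}\cdot2^{-(r_0+2)\mathrm{poly}(d,b)}=2^{-\mathsf K^t(A)-\mathrm{poly}(d,b)}.$$
Some fixed $\tau\le T_0$ carries at least a $1/T_0$ fraction of this probability. Lemma 3.1 gives the theorem. ∎

### D.2 Proof of Theorem 3.3

We may assume that $A$ contains a student with weights in $[-T,T]$, since otherwise $\mathrm{Req}_T(A)=\infty$. Printing its rounded weights gives $\mathsf K^{t'}(A^\varepsilon)\le\kappa$ for some $\kappa=\Theta(Nd\log(NTd/\varepsilon))$.

We claim that self-training, including its initialization, can be simulated in polynomial time to accuracy $\varepsilon$, with failure probability at most $2^{-\kappa}$. Outside an event of probability $2^{-\kappa-1}$, all sampled numbers are at most $2^{O(\kappa)}$ in magnitude and all inputs have norm at least $2^{-O(\kappa)}$. It remains to compute the indicators in (1) correctly.

Each indicator that matters tests the sign of $\sum_{i\in I}s_iw_i\cdot x$ for a nonempty set $I$. Fix the inputs, the noise, and one of the at most $2^{NT}$ patterns specifying which neurons move at which steps. Under that pattern, the tested quantity is a Gaussian function of the initialization with standard deviation at least $|x|$. Take a union bound over patterns, sets and steps. Except with probability $2^{-\kappa-1}$, all tested quantities exceed $2^{-O(\kappa+NT)}$ in magnitude. Polynomial precision therefore suffices, which proves the claim.

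The simulator and its parameters, including $\tau$, take $O(\log t')$ bits. With probability now taken over the initialization as well,
$$\Pr[E_\tau]\le t'^{\,O(1)}2^{-\mathsf K^{t'}(A^\varepsilon)}+2^{-\kappa}\le t'^{\,O(1)}2^{-\mathsf K^{t'}(A^\varepsilon)}.$$
By Markov's inequality, with probability at least $0.99$ over the initialization, $\max_\tau\Pi(E_\tau)\le100\sum_{\tau\le T}\Pr[E_\tau]$. Lemma 3.1 completes the proof. ∎
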